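# Perspective Non-Rigid Structure from Motion from Many Calibrated Views in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under orthographic projection, the tracks of an object that deforms with $K$ basis shapes form a low rank matrix. Under perspective projection the low rank appears only after every measurement has been multiplied by its unknown depth. Existing methods either estimate a multifocal tensor of size exponential in $K$, or optimize locally without a recovery guarantee.

We prove that the perspective problem can be solved in smoothed polynomial time. The basis shapes, coefficients and camera positions are arbitrary up to a Gaussian perturbation of inverse polynomial size, and the rotations are arbitrary and unknown. We assume calibrated cameras, complete tracks, polynomially bounded coordinates and inverse depths, and at least a fixed polynomial number of frames and points. With high probability the algorithm recovers the 3D points of every frame up to scale. It reaches any prescribed accuracy on exact tracks and tolerates inverse polynomial tracking errors. The main step is a semidefinite program that finds tangent spaces of the set of consistent tracks from approximate cubic constraints. These determine the depths well enough for a second order method on the bilinear factors to converge quadratically.

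## 1 Introduction

Reconstruction of a deforming object from one calibrated camera is commonly modelled by the equations

$$
\lambda_{ij}m_{ij}=X_{ij}:=R_i(S_jc_i+t_i),\qquad i=1,\dots,F,\quad j=1,\dots,P. \tag{1}
$$

The unit vector $m_{ij}$ is the viewing ray of point $j$ in frame $i$, and $\lambda_{ij}>0$ is the depth along that ray. The columns of $S_j\in\mathbb R^{3\times K}$ are the positions of the point in $K$ basis shapes [4]. The vector $c_i\in\mathbb R^K$ holds the shape coefficients, and $(R_i,t_i)$ is the camera pose. Only the rays are measured. Scaling $(c_i,t_i)$ does not change them, so one scale per frame is undetermined.

Put $r=3K+1$, $x_j=(\operatorname{vec}S_j,1)\in\mathbb R^r$ and $\Pi_i=R_i[\,c_i^T\otimes I_3\ \ t_i\,]$. Then $X_{ij}=\Pi_ix_j$, so the $3F\times P$ matrix with blocks $X_{ij}$ has rank at most $r$. With known depths it could be factorized by an SVD. Without them, one can try to minimize the object space error

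$$
\sum_{i,j}\|m_{ij}\times B_iC_j\|^2 \tag{2}
$$

over $B_i\in\mathbb R^{3\times r}$ and $C_j\in\mathbb R^r$, with some precaution against vanishing depths.

Iglesias, Olsson and Valtonen Örnhag [9] took this route. They added an affine error, as in pOSE [8], and a weighted nuclear norm, and showed that the resulting objective has a smooth bilinear form. In their experiments second order optimization was most beneficial for perspective data. Their theory concerns the equivalence of two formulations. It leaves open whether an efficient method can be guaranteed to reach the true reconstruction.

For rigid scenes such a guarantee comes from epipolar geometry. For deforming scenes, a few views carry no information. If the coefficient vectors of $K$ frames are linearly independent, then $S_j$ can be chosen to produce any rays in those frames. Every exact multi-view constraint therefore involves more than $K$ views.

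We show that approximate constraints can be used instead. They have degree three for every $K$, they involve many views at once, and their error tends to zero as views are added.

### 1.1 Related Work and Contributions

Factorization methods for non-rigid scenes mostly assume orthographic cameras [4,5,18]. For rigid perspective scenes, Sturm and Triggs [13] compute depth ratios from fundamental matrices and then apply an SVD. Xiao and Kanade [19] estimate the depths of a deforming scene iteratively.

Hartley and Vidal [7] gave a closed form solution for general $K$, based on the reconstruction theorem of Hartley and Schaffalitzky [6]. It applies to generic exact data and needs only $O(K)$ frames. However, it starts from a multifocal tensor with at least $3^{(3K+1)/2}$ entries, so its running time is exponential in $K$. The bilinear methods of [8,9] have iterations of polynomial cost but no global guarantee. We know of no earlier method that provably solves (1), under strong perspective, in time polynomial in $K$.

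We use smoothed analysis in the sense of Spielman and Teng [11]. An arbitrary scene is chosen, and the entries of $S_j$, $c_i$ and $t_i$ are perturbed by independent Gaussians of standard deviation $\nu$. The images are taken of the perturbed scene. Let $\Lambda$ bound $K$, $1/\nu$, the size of the scene, the inverse depths and the numbers $1/\|c_i\|$.

Our main result is Theorem 4. It states that, for an absolute constant $\kappa$, complete calibrated tracks with

$$
F,P\ge\Lambda^\kappa\qquad\text{and errors at most}\quad\eta\le\Lambda^{-\kappa}
$$

suffice to compute all $X_{ij}$, up to one scale per frame, with error at most $\Lambda^\kappa\eta$. The failure probability is at most $1/\Lambda$. The running time is a polynomial in $F$ and $P$ times $\log\log(1/\eta)$. There is no assumption of weak perspective, small deformation, temporal continuity or known rotations.

The proof has three parts.

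1. A semidefinite program recovers tangent spaces of the $3K$-dimensional set of consistent tracks (Section 3). It does not need nearby tracks, which in general exist only among exponentially many samples.
2. The tangent spaces at two tracks determine their depth ratios through a linear system (Section 4).
3. The Jacobian of the residuals in (2) is polynomially well conditioned modulo gauge freedom, so Gauss–Newton converges quadratically from the resulting factorization (Section 5).

Several ingredients come from elsewhere. Normal spaces are obtained from gradients of vanishing polynomials in GPCA [15], and approximately vanishing polynomials are fitted to data in [10]. We use the standard convex relaxation of the set of projectors [16]. The use of Gaussian integration by parts to linearize a nonlinear observation goes back at least to Brillinger [3]. Our last step is self-calibration with the absolute quadric [14], in the non-rigid form familiar from [7,18,19].

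## 2 Smoothed Scenes

Fix an integer $\Lambda\ge\max(K,10)$ and write $z_i=(c_i,t_i)$. Norms are Euclidean or Frobenius unless otherwise stated. We make the following assumptions.

- The entries of all $z_i$ and $S_j$ are independent Gaussians with a common standard deviation $\nu\in[1/\Lambda,1]$. Their means $\bar z_i$ and $\bar S_j$ are arbitrary, with norms at most $\Lambda$.
- The input consists of $K$, $\Lambda$, a number $\eta>0$, and unit vectors $\tilde m_{ij}$ with $\|\tilde m_{ij}-m_{ij}\|\le\eta$ for all $i,j$.
- The rotations and the measurement errors are arbitrary and may depend on the perturbed scene.

We call the scene *bounded* if, for all $i$ and $j$,

$$
\|z_i\|\le\Lambda,\qquad\|S_j\|\le\Lambda,\qquad\|c_i\|\ge1/\Lambda,\qquad\lambda_{ij}\ge1/\Lambda. \tag{3}
$$

For example, suppose that the unperturbed scene has norms at most $L\le\Lambda/2$, and that its depths and coefficient norms are at least one. Then (3) holds with probability at least $1-1/\Lambda$ once $\nu L\sqrt{K+\log(FP\Lambda)}$ is below an absolute constant.

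All conclusions below are asserted for bounded scenes. We never condition on (3). An exceptional probability always refers to the event that the scene is bounded and the conclusion fails.

Every step of the algorithm is equivariant under a rotation of each image. **In the analysis we therefore take $R_i=I$.**

The algorithm uses the parameters

$$
n=\Lambda^{\kappa_0},\qquad N=\Lambda^{\kappa_1},\qquad M=N^9,\qquad\delta=N^{-1/4},
$$

where $\kappa_0<\kappa_1$ are absolute integer constants. We require $F\ge n+N$, $P\ge M$ and $\eta\le N^{-5}$.

The first $n$ frames are the *core frames*, and the next $N$ are the *auxiliary frames*. The *core points* are a uniformly random subset of $n$ of the first $M$ points. They are drawn after the program of Section 3 has been solved, independently of everything else, and are then relabelled $1,\dots,n$.

We write $a\lesssim b$ or $a=O(b)$ if $\|a\|\le\Lambda^\gamma b$ for an absolute constant $\gamma$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The constant $\kappa_0$ is fixed in Lemma 1, after which $n\lesssim1$. The hidden exponents never depend on $\kappa_1$, which is chosen last. Hence $\delta$ can be made smaller than any of the finitely many thresholds $\Lambda^{-\gamma}$ that occur.

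A linear map has *stable kernel* $\mathcal K$ if its kernel is $\mathcal K$ and all its non-zero singular values are $\asymp1$. We use the standard perturbation bounds [12,17] in the following form. If such a map has rank $k$ and is perturbed by $e\lesssim\delta$ in operator norm, then the projectors onto its $k$ leading left and right singular vectors change by $O(e)$. So does the pseudo-inverse of its best rank $k$ approximation.

### 2.1 Polynomials on the Core

All our polynomials have degree at most six. For $p(v)=\sum_s\langle p_s,v^{\otimes s}\rangle$ with symmetric tensors $p_s$, put $\|p\|^2=\sum_s\|p_s\|^2$. This norm is orthogonally invariant, and it is within an absolute factor of the Euclidean norm of the coefficients.

Bombieri's inequality [1] states that $\|pq\|^2\ge\binom{a+b}{a}^{-1}\|p\|^2\|q\|^2$ for forms of degrees $a$ and $b$. After homogenizing, it gives

$$
\|pq\|\gtrsim\|p\|\|q\|. \tag{4}
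$$

The first lemma turns statements about the core into statements about coefficients.

**Lemma 1.** *Let $\kappa_0$ be sufficiently large. Except with probability $2\Lambda^{-2}$, all polynomials $p(z)$ and $q(S)$ of degree at most six satisfy*

$$
\frac1n\sum_{i\le n}p(z_i)^2\gtrsim\|p\|^2,\qquad\frac1n\sum_{j\le n}q(S_j)^2\gtrsim\|q\|^2.
$$

*Proof.* Substitute $z=\bar z_i+\nu g$ and expand in orthonormal Hermite polynomials of $g$. This change of basis and its inverse are matrices whose dimensions and entries are $\lesssim1$. Hence $\mathbb E\,p(z_i)^2\asymp\|p\|^2$, uniformly in $i$.

The empirical average is a quadratic form in $p$. Its matrix is an average of $n$ independent matrices with second moments $\lesssim1$. By Chebyshev's inequality it is within $O(n^{-1/2})$ of its mean, except with probability $\Lambda^{-2}$. None of these constants depend on $n$, so a large $\kappa_0$ gives the first claim. The second follows in the same way after conditioning on the choice of core points. ∎

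From now on we assume that the conclusion of Lemma 1 holds.

**Lemma 2.** *Let $q$ be an $\mathbb R^3$-valued form of degree one or two in $O(1)$ variables, three of which make up the vector $v$. Then $q=\ell v+O(\|v\times q\|)$, where $\ell$ is a scalar form of degree one less than $q$, and $\|\ell\|\lesssim\|q\|$.*

*Proof.* Let $q_s$ be the part of $q$ of degree $s$ in $v$. Taking derivatives with respect to $v$ and using Euler's identity,

$$
(2+s)\,q_s=(\operatorname{div}q_s)\,v-\operatorname{curl}(v\times q_s).
$$

Divide by $2+s$ and sum over $s$. ∎

We can now show that triangulation and resection are well conditioned.

**Lemma 3.** *(a) For every point $j\le P$ and every $\Xi\in\mathbb R^{3\times K}$,*

$$
\sum_{i\le n}\|m_{ij}\times\Xi c_i\|^2\gtrsim\|\Xi\|^2,
$$

*and the map $\xi\mapsto(m_{ij}\times\Pi_i\xi)_{i\le n}$ has stable kernel $\mathbb Rx_j$.*

*(b) For every frame $i\le F$, the map $Q\mapsto(m_{ij}\times Qx_j)_{j\le n}$ on $\mathbb R^{3\times r}$ has stable kernel $\mathbb R\Pi_i$.*

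*Proof.* Since $\lambda_{ij}\asymp1$, we may replace $m_{ij}$ by $X_{ij}$.

(a) The terms of the polynomial $(S_jc+t)\times\Xi c$ that contain $t$ are $t\times\Xi c$. Its norm is therefore $\gtrsim\|\Xi\|$, and Lemma 1 gives the inequality. For the second claim, write $\xi=\xi_rx_j+(\operatorname{vec}\Xi,0)$.

(b) Suppose that the image of $Q$ has norm $e$. By Lemma 1 the quadratic form $\Pi_ix\times Qx$ has norm $O(e)$. Since $\Pi_i\Pi_i^T\succeq\|c_i\|^2I$, there is a linear change of variables, with singular values $\asymp1$, in which $v=\Pi_ix$ consists of three of the variables. Lemma 2 gives $Q=a\Pi_i+O(e)$ for a scalar $a$. ∎

## 3 Tangent Spaces from Approximate Constraints

Let $\phi$ be a fixed smooth, convex, non-decreasing function that is constant near zero and satisfies $\phi(s)=s$ for $s\ge1$. Put $\rho(X)=\phi(\Lambda\|X\|)/\Lambda$. Then $\rho$ is convex, $\|\nabla\rho\|\le1$, and $\nabla\rho(X)=X/\|X\|$ when $\|X\|\ge1/\Lambda$. The function $\rho$ is used only in the analysis, where it removes the singularity at the camera centre.

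Give core frames the weight $w_i=1$ and auxiliary frames the weight $w_i=N^{-1/2}$, so that $\sum_iw_i^2=n+1$. Define the *track map*

$$
y(S)=\big(w_i\nabla\rho(Sc_i+t_i)\big)_{i\le n+N}\in\mathbb R^{3(n+N)}.
$$

If all $\|z_i\|\le\Lambda$, then $y$ and its derivatives up to any fixed order are $O(1)$, uniformly in $S$.

The measured track $\tilde y^{\,j}=(w_i\tilde m_{ij})_i$ equals $y(S_j)+O(\eta)$. The derivative $J_j$ of $y$ at $S_j$ is given by

$$
(J_j\Xi)_i=\frac{w_i}{\lambda_{ij}}(I-m_{ij}m_{ij}^T)\,\Xi c_i. \tag{5}
$$

By Lemma 3(a), its $3K$ singular values are $\asymp1$. Let $T_j$ be the orthogonal projector onto its range.

We estimate the $T_j$ from the following principle. A polynomial that nearly vanishes on all measured tracks should, on average, have small derivatives in the tangent directions. We therefore look for symmetric matrices $Z_1,\dots,Z_M$ with

$$
0\preceq Z_j\preceq I,\qquad\operatorname{tr}Z_j=3K, \tag{6}
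$$

such that every polynomial $h$ of degree at most three on $\mathbb R^{3(n+N)}$ satisfies

$$
\frac1M\sum_{j\le M}\nabla h(\tilde y^{\,j})^TZ_j\nabla h(\tilde y^{\,j})
\le\frac{\sqrt N}{M}\sum_{j\le M}h(\tilde y^{\,j})^2+N^{-3}\|h\|^2. \tag{7}
$$

Both sides of (7) are quadratic forms in $h$. Thus (7) is one linear matrix inequality of polynomial size, built from the measurements alone.

### 3.1 Feasibility

**Lemma 4.** *Except with probability $\Lambda^{-2}$, the choice $Z_j=T_j$ satisfies (6), and it satisfies (7) with the right side halved.*

*Proof.* Condition on frames with $\|z_i\|\le\Lambda$. For a cubic $h$ put $f=h\circ y$. We have $f(S)=\langle h,\psi(S)\rangle$, where $\psi=(1,y,y^{\otimes2},y^{\otimes3})$. The map $\psi$ and its derivatives up to order 17 are $O(1)$. The corresponding derivatives of $f$ are therefore $O(\|h\|)$.

Consider $f$ as a function of one entry of $S_j$, with the other entries fixed, and let $\hat f_k$ be its orthonormal Hermite coefficients. Then

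$$
\nu^{2s}\,\mathbb E\,(f^{(s)})^2=\sum_kk(k-1)\cdots(k-s+1)\hat f_k^2.
$$

For $L\ge32$, split the sum for $s=1$ at $k=L$ and compare its tail with the sum for $s=17$. This gives

$$
\nu^2\,\mathbb E\,(f')^2\le L\,\mathbb Ef^2+(2/L)^{16}\nu^{34}\,\mathbb E\,(f^{(17)})^2.
$$

Take $L=N^{1/4}$, integrate over the other entries and sum over the $3K$ entries. We obtain

$$
\mathbb E\|\nabla f(S_j)\|^2\lesssim N^{1/4}\,\mathbb Ef(S_j)^2+N^{-4}\|h\|^2. \tag{8}
$$

The averages of $f(S_j)^2$ and $\|\nabla f(S_j)\|^2$ over $j\le M$ are quadratic forms in $h$. Their matrices are averages of independent matrices of Frobenius norm $O(1)$. By Chebyshev's inequality, except with probability $\Lambda^{-2}$, both are within $O(M^{-1/2})=O(N^{-9/2})$ of their means. Hence (8) holds for the empirical averages, simultaneously for all $h$.

Since the singular values of $J_j$ are $\gtrsim1$,

$$
\|T_j\nabla h(y(S_j))\|\lesssim\|J_j^T\nabla h(y(S_j))\|=\|\nabla f(S_j)\|.
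$$

Replacing $y(S_j)$ by $\tilde y^{\,j}$ changes $h^2$ and $\|T_j\nabla h\|^2$ by $O(\eta)\|h\|^2$. As $\eta\le N^{-5}$, the left side of (7) is

$$
\lesssim\frac{N^{1/4}}M\sum_{j\le M}h(\tilde y^{\,j})^2+N^{-4}\|h\|^2.
$$

For large $\kappa_1$ this is at most half of the right side. ∎

The slack makes the program easy to solve. Consider the largest eigenvalue of the left quadratic form in (7) minus the right one. It is a convex function of $Z$ with polynomial Lipschitz constant, and its minimum over (6) is at most $-N^{-3}/2$. The projected subgradient method reaches a non-positive value in polynomially many steps.

### 3.2 Accuracy of Feasible Points

We now construct cubics that nearly vanish on the tracks and whose gradients detect every normal direction. Their coefficients depend on the unknown scene. The algorithm does not have to find them, because (7) holds for all cubics.

Let $g_i=(z_i-\bar z_i)/\nu$, which is standard normal. For $u=(u_i)_i\in\mathbb R^{3(n+N)}$ define the $3\times(K+3)$ matrix

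$$
V(u)=\frac1{\nu\sqrt N}\sum_{i=n+1}^{n+N}u_ig_i^T=\big[\,V'(u)\ \ A(u)\,\big],
$$

where $A(u)$ consists of the last three columns. The map $V$ is linear. In a bounded scene $\|g_i\|\lesssim1$, so $\|V(u)\|\lesssim\|u\|$ by Cauchy–Schwarz.

The next lemma says that this one linear map recovers most points from their tracks, up to a $3\times3$ factor.

**Lemma 5.** *There are positive definite $3\times3$ matrices $G_j$ with eigenvalues $\asymp1$ such that, except with probability $\Lambda^{-2}$, the numbers*

$$
e_j=\big\|V(\tilde y^{\,j})-G_j[\,S_j\ \ I\,]\big\|+\eta
$$

*satisfy $\frac1M\sum_{j\le M}e_j^2\lesssim1/N$.*

*Proof.* Condition on $S_j$. The matrix $V(y(S_j))$ is the average of the $N$ independent matrices $\nu^{-1}\nabla\rho(X_{ij})g_i^T$, each with second moment $\lesssim1$. Since $X_{ij}=[S_j\ I]z_i$, Gaussian integration by parts shows that its mean is $G_j[S_j\ I]$, where

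$$
G_j=\frac1N\sum_{i=n+1}^{n+N}\mathbb E\big[\nabla^2\rho(X_{ij})\mid S_j\big].
$$

Its mean squared deviation is $\lesssim1/N$. Average over $j$ and apply Markov's inequality. The measurement errors add $O(\eta)$ to each $e_j$.

The upper bound on $G_j$ is immediate. For the lower bound, fix a unit vector $v$ and assume $\|S_j\|\le\Lambda$. The perturbation of $t_i$ gives $\|v\times X_{ij}\|\ge\nu$ with probability at least $0.3$. Also $\|X_{ij}\|\lesssim1$ with probability at least $0.9$. When both hold, $\|X_{ij}\|\ge1/\Lambda$ and

$$
v^T\nabla^2\rho(X_{ij})v=\frac{\|v\times X_{ij}\|^2}{\|X_{ij}\|^3}\gtrsim1.
$$

In all other cases the left side is non-negative, by convexity. ∎

**Lemma 6.** *If the conclusion of Lemma 5 holds, then every solution of (6)–(7) satisfies*

$$
\frac1M\sum_{j\le M}\|Z_j-T_j\|^2\lesssim N^{-1/2}.
$$

*Proof.* For each $i\le n+N$ define the polynomials

$$
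h_i(y)=\big(A(y)y_i\big)\times\big(V(y)z_i\big),\qquad
h_i^0(y)=\frac{\|y_i\|^2-w_i^2}{2w_i}. \tag{9}
$$

Let $\mathbf h$ be the vector of all their scalar components. Each component of $h_i$ is a sum of six products of three linear forms of norm $O(1)$. Moreover $\|h_i^0\|^2\le N$. The squared norms of the components of $\mathbf h$ therefore sum to $O(N^2)$.

Fix $j$. At $y=\tilde y^{\,j}$ we have

$$
A(y)=G_j+O(e_j),\qquad V(y)z_i=G_jX_{ij}+O(e_j),\qquad y_i=w_i\big(m_{ij}+O(e_j)\big), \tag{10}
$$

and $e_j\lesssim1$. Since $G_jm_{ij}$ is parallel to $G_jX_{ij}$, it follows that $h_i=O(w_ie_j)$. Also $h_i^0=0$. Hence

$$
\|\mathbf h(\tilde y^{\,j})\|\lesssim e_j. \tag{11}
$$

Next we differentiate in a direction $u$:

$$
Dh_i[u]=\big(A(y)u_i+A(u)y_i\big)\times V(y)z_i+A(y)y_i\times V(u)z_i.
$$

Put $\Xi=G_j^{-1}\big(V'(u)-A(u)S_j\big)$. This matrix does not depend on $i$, and it satisfies

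$$
V(u)z_i-A(u)X_{ij}=G_j\Xi c_i.
$$

Substitute (10). Up to errors $O(e_j)(\|u_i\|+w_i\|u\|)$, we get

$$
\begin{aligned}
Dh_i[u]&=G_j\Big(u_i-\frac{w_i}{\lambda_{ij}}\Xi c_i\Big)\times G_jX_{ij}
=\det(G_j)\,G_j^{-1}\big((u-J_j\Xi)_i\times X_{ij}\big),\\
Dh_i^0[u]&=m_{ij}^Tu_i=m_{ij}^T(u-J_j\Xi)_i.
\end{aligned}
$$

The first line controls the component of $(u-J_j\Xi)_i$ perpendicular to the ray, and the second controls the component along it. Summing squares over $i$ gives

$$
\|(I-T_j)u\|^2\le\|u-J_j\Xi\|^2\lesssim\|D\mathbf h(\tilde y^{\,j})u\|^2+e_j^2\|u\|^2. \tag{12}
$$

Apply (12) to the eigenvectors of $Z_j$ and sum with the eigenvalues as weights. Then average over $j$ and apply (7) to each component of $\mathbf h$. By (11) and Lemma 5,

$$
\frac1M\sum_{j\le M}\operatorname{tr}\big((I-T_j)Z_j\big)
\lesssim\sqrt N\cdot\frac1N+N^{-3}N^2+\frac1N\lesssim N^{-1/2}.
$$

Finally, (6) implies $\|Z_j-T_j\|^2\le6K-2\operatorname{tr}(T_jZ_j)=2\operatorname{tr}((I-T_j)Z_j)$. ∎

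The core points are drawn independently of the computed solution. Markov's inequality therefore converts the average bound into a bound at all core points, at the price of a further $\Lambda^{-2}$ in probability. This proves the result of the section.

**Theorem 1.** *Assume the model of Section 2, a bounded scene and the conclusion of Lemma 1. Except with probability $3\Lambda^{-2}$, a solution of (6)–(7) is found in polynomial time, and it satisfies $Z_j=T_j+O(\delta)$ at every core point.*

## 4 Projective Depths

In this section $i$ ranges over the core frames. Fix a core point $j\ne1$ and put $W=S_j-S_1$. Superscripts on $W$, $S$ and $\Xi$ denote columns.

We first exclude degenerate pairs. Except with probability $\Lambda^{-2}$, for all such $i$ and $j$,

$$
\|W^k\|\gtrsim1\ \ (k\ge1),\qquad\|W^1\times W^k\|\gtrsim1\ \ (k\ge2),\qquad\|X_{i1}\times Wc_i\|\gtrsim1. \tag{13}
$$

To see this, let $g$ be Gaussian in $\mathbb R^3$ with covariance $s^2I$ and any mean, and let $v$ be fixed. Each of the events $\|g\|<\epsilon s$ and $\|v\times g\|<\epsilon s\|v\|$ has probability at most $\epsilon$. Apply this to $W^k$, to $W^k$ given $W^1$, to $Wc_i$ given $c_i$, and to $X_{i1}$ given all scene parameters except $t_i$. There are $O(1)$ events, so a union bound gives (13).

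Let $l_i=m_{i1}\times m_{ij}$ be the image line through the two points, and define $\mathcal Lu=(l_i^Tu_i)_{i\le n}$. By (5),

$$
(\mathcal LJ_1\Xi)_i=\frac{p_\Xi(z_i)}{\lambda_{i1}^2\lambda_{ij}},\qquad
(\mathcal LJ_j\Xi)_i=\frac{p_\Xi(z_i)}{\lambda_{i1}\lambda_{ij}^2}, \tag{14}
$$

where $p_\Xi(z)=\det[\,S_1c+t,\ Wc,\ \Xi c\,]$ is a cubic in $z$.

The two expressions differ exactly by the depth ratio $\varphi_i^*=\lambda_{ij}/\lambda_{i1}$. Let $U_1$ and $U_j$ be the projectors onto the ranges of $\mathcal LT_1$ and $\mathcal LT_j$. Then $\varphi^*$ solves the linear system

$$
(I-U_1)\operatorname{diag}(\varphi)\,U_j=0. \tag{15}
$$

**Lemma 7.** *Assume (13). The maps $\mathcal LT_1$ and $\mathcal LT_j$ have rank $3K-1$, and their non-zero singular values are $\asymp1$. As a linear map of $\varphi$, the left side of (15) has stable kernel $\mathbb R\varphi^*$.*

*Proof.* Clearly $p_W=0$. Suppose that $\|p_\Xi\|=e$. The terms containing $t$ are $t^T(Wc\times\Xi c)$, so

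$$
W^k\times\Xi^k=O(e),\qquad W^1\times\Xi^k+W^k\times\Xi^1=O(e).
$$

By (13), the first relation gives $\Xi^k=a_kW^k+O(e)$. The second then gives $(a_k-a_1)W^1\times W^k=O(e)$, and hence $\Xi=a_1W+O(e)$. By Lemma 1 and (14), both $\mathcal LJ_1$ and $\mathcal LJ_j$ have stable kernel $\mathbb RW$. This proves the first claim, because $J_1$ and $J_j$ have singular values $\asymp1$.

For the second claim, let $\mathcal U\subset\mathbb R^n$ be the space of vectors $(p_\Xi(z_i))_i$, and let $\odot$ denote the entrywise product. Suppose that the left side of (15) has norm $e$, and write $\varphi=\varphi^*\odot\chi$. The diagonal scalings in (14) are $\asymp1$, so

$$
\operatorname{dist}(\chi\odot u,\mathcal U)\lesssim e\|u\|\qquad\text{for all }u\in\mathcal U.
$$

The compression of $\operatorname{diag}(\chi)$ to $\mathcal U$ is symmetric. Let $u^a$ be an orthonormal eigenbasis for it, with eigenvalues $\mu_a$. Then

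$$
\chi\odot u^a=\mu_au^a+O(e). \tag{16}
$$

Multiply (16) entrywise by $u^b$, exchange $a$ and $b$, and subtract. This gives

$$
|\mu_a-\mu_b|\,\|u^a\odot u^b\|\lesssim e.
$$

The unit vectors $u^a$ and $u^b$ are the values of two cubics, each of norm $\gtrsim1$. By (4) their product has norm $\gtrsim1$, and Lemma 1 gives $\|u^a\odot u^b\|\gtrsim1$. So all $\mu_a$ equal $\mu_1+O(e)$, and

$$
\chi\odot u=\mu_1u+O(e\|u\|)\qquad\text{for all }u\in\mathcal U.
$$

For a given $i$, take the vector $u$ that belongs to $\Xi=l_ic_i^T$. It has norm $\lesssim1$, and $u_i=\lambda_{i1}\lambda_{ij}\|l_i\|^2\|c_i\|^2\gtrsim1$ by (3) and (13). Hence $\chi_i=\mu_1+O(e)$ for every $i$, that is, $\varphi=\mu_1\varphi^*+O(e)$. ∎

The algorithm forms $\tilde{\mathcal L}$ from the measured rays. It replaces $U_1$ and $U_j$ by the projectors onto the $3K-1$ leading left singular vectors of $\tilde{\mathcal L}Z_1$ and $\tilde{\mathcal L}Z_j$. It then computes the unit vector $(\hat\varphi_{ij})_i$ with positive sum that minimizes the residual of (15). By Theorem 1 and Lemma 7, this vector is $\varphi^*/\|\varphi^*\|+O(\delta)$.

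Set $\hat\varphi_{i1}=1$ and form the $3n\times n$ matrix $Y=[\hat\varphi_{ij}\tilde m_{ij}]$. Then

$$
Y=Y^*+O(\delta),\qquad Y^*=[\alpha_i\beta_j\Pi_ix_j],
$$

with positive $\alpha_i,\beta_j\asymp1$. By Lemma 1 for polynomials of degree one, the stacked cameras and the stacked points each have $r$ singular values $\asymp1$. The same is then true of $Y^*$.

Let $BC^T$ be the rank $r$ truncated SVD of $Y$, with the square roots of the singular values in each factor. Put

$$
B^*=Y^*C(C^TC)^{-1},\qquad C^{*T}=(B^*)^\dagger Y^*.
$$

Then $B^*=B+O(\delta)$. So $B^*$ has full rank and the same range as $Y^*$. It follows that $B^*C^{*T}=Y^*$ and $C^*=C+O(\delta)$.

Any two full rank factorizations of $Y^*$ differ by an invertible matrix $H$. In terms of the blocks of $B^*$ and the rows of $C^*$, this means

$$
B_i^*=\alpha_i\Pi_iH^{-1},\qquad C_j^*=\beta_jHx_j,\qquad|\alpha_i|,|\beta_j|\asymp1,\quad\|H\|,\|H^{-1}\|\lesssim1. \tag{17}
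$$

The bounds on $H$ hold because all the factors have singular values $\asymp1$. We call any pair of the form (17) a *true factorization*. We have proved the following.

**Theorem 2.** *If (13) and the conclusion of Theorem 1 hold, then the factors $(B,C)$ computed from $Y$ are within $O(\delta)$ of a true factorization of the core.*

## 5 Second Order Refinement of the Bilinear Factors

So far the accuracy is limited by the number of auxiliary frames. We remove this limitation by minimizing (2) over the core. The next lemma shows that the only flat directions are changes of $\alpha$, $\beta$ and $H$.

**Lemma 8.** *Suppose that $Q_i\in\mathbb R^{3\times r}$ and $\xi_j\in\mathbb R^r$ satisfy*

$$
\|X_{ij}\times(Q_ix_j+\Pi_i\xi_j)\|\le e\qquad\text{for all }i,j\le n. \tag{18}
$$

*Then there are scalars $a_i,b_j$ and a matrix $\Gamma$, all of size $\lesssim\|(Q,\xi)\|$, with*

$$
Q_i=a_i\Pi_i-\Pi_i\Gamma+O(e),\qquad\xi_j=b_jx_j+\Gamma x_j+O(e).
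$$

*Proof.* Subtracting a multiple of $x_j$ from $\xi_j$ does not affect (18). We may therefore assume that $\xi_j=(\operatorname{vec}\Xi_j,0)$.

Regard $\mathbb R^n$ as the space of functions of the core point $j$. Let $\Omega$ project onto the orthogonal complement of the functions that are polynomials of degree at most two in $S_j$. We apply $\Omega$ to vectors and matrices entrywise.

For fixed $i$, the term $X_{ij}\times Q_ix_j$ is such a polynomial, so $\Omega$ annihilates it. By (18), the expression

$$
\Omega\big[(S_jc+t)\times\Xi_jc\big]
$$

is therefore $O(e)$ at every core frame $z=z_i$. It is a quadratic polynomial in $z$, so by Lemma 1 all its coefficients are $O(e)$.

The coefficients of the terms containing $t$ give $\Omega\Xi=O(e)$. Hence

$$
\Xi_j=q(S_j)+q'(S_j)+O(e),
$$

where $q$ is a matrix-valued quadratic form and $q'$ is affine. Since $q+q'$ is the least squares fit to $\Xi$, Lemma 1 gives $\|q\|,\|q'\|\lesssim\|\xi\|$.

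The coefficients of $c^kc^l$ show that $S^k\times q^l+S^l\times q^k$ agrees on the core points, up to $O(e)$, with a polynomial of degree at most two. It is a homogeneous cubic, so Lemma 1 applied to the difference gives

$$
\|S^k\times q^l+S^l\times q^k\|\lesssim e.
$$

For $k=l$, Lemma 2 gives $q^k=\ell_kS^k+O(e)$ with linear forms $\ell_k$. For $k\ne l$ we then get $\|(\ell_l-\ell_k)\,S^k\times S^l\|\lesssim e$. By (4), $\ell_k=\ell_1+O(e)$ for every $k$. Consequently

$$
\xi_j=\ell_1(S_j)\,x_j+\big(\operatorname{vec}q'(S_j),\,-\ell_1(S_j)\big)+O(e).
$$

The second term is affine in $S_j$, so it equals $\Gamma x_j$ for a matrix $\Gamma$. This is the claimed form of $\xi_j$.

Substituting it in (18) gives $X_{ij}\times(Q_i+\Pi_i\Gamma)x_j=O(e)$. By Lemma 3(b), $Q_i+\Pi_i\Gamma$ is within $O(e)$ of its projection $a_i\Pi_i$ onto $\mathbb R\Pi_i$. ∎

Write $\theta=(B,C)$. Let $\mathcal R(\theta)=(\tilde m_{ij}\times B_iC_j)_{i,j\le n}$, and let $\mathcal J(\theta)$ be its Jacobian. We use the Gauss–Newton iteration with a pseudo-inverse [2],

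$$
\theta\leftarrow\theta-\mathcal J(\theta)^\dagger\mathcal R(\theta), \tag{19}
$$

where singular values below $\sqrt\delta$ are treated as zero.

Suppose that $\theta$ is at distance $e\lesssim\delta$ from a true factorization $\theta^*$. Let $\mathcal J_*$ be the Jacobian at $\theta^*$ for the exact rays. After the change of variables (17), Lemma 8 shows that $\mathcal J_*$ has as stable kernel the space of gauge directions

$$
\big(a_iB_i^*-B_i^*\Gamma,\ \ b_jC_j^*+\Gamma C_j^*\big). \tag{20}
$$

We have $\mathcal J(\theta)=\mathcal J_*+O(e+\eta)$. The threshold $\sqrt\delta$ therefore selects the rank of $\mathcal J_*$, and $\mathcal J(\theta)^\dagger=\mathcal J_*^\dagger+O(e+\eta)$. By bilinearity, $\mathcal R(\theta)=\mathcal J_*(\theta-\theta^*)+O(e^2+\eta)$. The new iterate is thus

$$
\theta^*+(I-\mathcal J_*^\dagger\mathcal J_*)(\theta-\theta^*)+O(e^2+\eta).
$$

The middle term lies in the kernel and has norm at most $e$. By Lemma 8 it has the form (20) with $a,b,\Gamma=O(e)$. So the new iterate is within $O(e^2+\eta)$ of the true factorization

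$$
\big((1+a_i)B_i^*(I+\Gamma)^{-1},\ \ (1+b_j)(I+\Gamma)C_j^*\big).
$$

The successive distances therefore satisfy $e_{k+1}\le D(e_k^2+\eta)$ for some $1\le D\lesssim1$. One value of $D$ works as long as the bounds in (17) stay within a factor two of their initial values. For large $\kappa_1$ we have $2De_0\le1/2$ and $4D^2\eta\le1/2$, and induction gives

$$
2De_k\le\max\big((2De_0)^{2^k},\ 4D^2\eta\big).
$$

Over $\lceil\log_2\log_2(1/\eta)\rceil$ steps, these bounds sum to $O(\delta)$. The total change of $\alpha$, $\beta$ and $H$ is then $O(\delta)$, so the condition on (17) holds throughout. This gives the following result.

**Theorem 3.** *Assume a bounded scene and the conclusion of Lemma 1. Started within $O(\delta)$ of a true factorization of the core, iteration (19) comes within $O(\eta)$ of a true factorization in $\lceil\log_2\log_2(1/\eta)\rceil$ steps.*

## 6 Euclidean Reconstruction

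We first extend the factorization beyond the core. For every other point, let $C_j$ be a unit minimizer of $\sum_{i\le n}\|\tilde m_{ij}\times B_iC_j\|^2$. For every other frame, let $B_i$ be a unit minimizer of $\sum_{j\le n}\|\tilde m_{ij}\times B_iC_j\|^2$. By Lemma 3, all factors now have the form (17), with a common $H$, up to errors $O(\eta)$.

It remains to remove the scales $\beta_j$. They are given by the plane at infinity $\pi^*=H^{-T}(0,\dots,0,1)^T$, since $\pi^{*T}C_j^*=\beta_j$. Let $\operatorname{dev}$ denote the trace-free part of a $3\times3$ matrix. On symmetric $r\times r$ matrices consider the linear map

$$
Q\mapsto\big(\operatorname{dev}(B_iQB_i^T)\big)_{i\le n}. \tag{21}
$$

**Lemma 9.** *At a true factorization, (21) has a stable kernel of dimension $2K^2-K$. If the matrices $Q_a$ are an orthonormal basis of this kernel, then $\sum_aQ_a^2$ has stable kernel $\mathbb R\pi^*$.*

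*Proof.* Split $H^{-1}QH^{-T}$ into $3\times3$ blocks $Q^{kl}$, a last column with blocks $q^k\in\mathbb R^3$, and a corner entry $q^0$. Up to the factors $\alpha_i^2$, the map (21) evaluates at the core frames the polynomial

$$
\operatorname{dev}\Big(\sum_{k,l}c^kc^lQ^{kl}+\sum_kc^k\big(q^kt^T+t\,(q^k)^T\big)+q^0tt^T\Big).
$$

By Lemma 1, the norm of the image is $\asymp$ the norm of the collection

$$
q^0,\qquad q^k,\qquad\operatorname{dev}(Q^{kl}+Q^{lk}).
$$

The kernel is therefore stable. In it, each diagonal block is a multiple of the identity, and each block above the diagonal is a multiple of the identity plus a skew matrix. Its dimension is $K+4\binom K2=2K^2-K$.

Every matrix in the kernel has $q^0=0$ and $q^k=0$, and hence annihilates $\pi^*$. The kernel also contains $Q_*=H\operatorname{diag}(I_{3K},0)H^T$, which has stable kernel $\mathbb R\pi^*$. By Cauchy–Schwarz,

$$
\sum_a\|Q_av\|^2\ge\frac{\|Q_*v\|^2}{\|Q_*\|^2}\qquad\text{for all }v.
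$$

This proves the second claim. ∎

The algorithm takes as $Q_a$ the $2K^2-K$ right singular vectors of (21) with the smallest singular values. It takes as $\pi$ a unit eigenvector of $\sum_aQ_a^2$ for the smallest eigenvalue. This sum depends linearly on the projector onto the span of the $Q_a$, so Lemma 9 gives $\pi=\pm\pi^*/\|\pi^*\|+O(\eta)$. Therefore

$$
\hat\lambda_{ij}:=\frac{\|B_iC_j\|}{|\pi^TC_j|}=|\alpha_i|\,\|\pi^*\|\,\lambda_{ij}+O(\eta). \tag{22}
$$

These are the true depths up to one factor $\asymp1$ per frame. The complete method is as follows.

**Algorithm 1: Perspective non-rigid reconstruction**

1. Solve (6)–(7) for the first $n+N$ frames and the first $M$ points.
2. Draw the core points, and compute their depth ratios from (15).
3. Factorize the rescaled core measurements by a truncated SVD.
4. Apply $\lceil\log_2\log_2(1/\eta)\rceil$ steps of (19).
5. Triangulate the remaining points and resect the remaining frames.
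6. Compute $\pi$ from (21) and the depths $\hat\lambda_{ij}$ from (22).
7. Rescale the depths to have mean one in each frame, and return $\hat X_{ij}=\hat\lambda_{ij}\tilde m_{ij}$.

The exceptional events are those of Lemma 1, Theorem 1 and (13). Their total probability is at most $6\Lambda^{-2}\le1/\Lambda$. We count real arithmetic operations, and treat eigenvalue and singular value decompositions as operations of polynomial cost. Choosing $\kappa$ larger than $9\kappa_1$ and than the exponent hidden in the final error bound, we obtain the main result.

**Theorem 4.** *There is an absolute constant $\kappa$ with the following property. Let a scene and its complete calibrated tracks follow the smoothed model of Section 2, with $F,P\ge\Lambda^\kappa$ and $0<\eta\le\Lambda^{-\kappa}$. Algorithm 1 uses $\operatorname{poly}(F,P)\cdot\log\log(1/\eta)$ operations. Outside an event of probability at most $1/\Lambda$, whenever the scene satisfies (3), the output satisfies*

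$$
\Big\|\hat X_{ij}-\frac{X_{ij}}{\bar\lambda_i}\Big\|\le\Lambda^\kappa\eta\qquad\text{for all }i,j,
$$

*where $\bar\lambda_i=\frac1P\sum_j\lambda_{ij}$.*

For exact tracks, $\eta$ can be chosen freely. A fixed polynomial number of frames and points then gives the Euclidean shape in every frame, up to scale, to any desired accuracy.

## 7 Conclusions

We have shown that perspective non-rigid structure from motion can be solved in time polynomial in the number of basis shapes, for bounded smoothed scenes with sufficiently many calibrated views and complete tracks. Exact multi-view constraints involve more than $K$ views, but approximate cubic constraints already determine the tangent spaces and hence the depths. Second order optimization of the bilinear factors then removes the approximation error.

The result is a complexity guarantee, and we report no experiments. The exponents are large and we have not tried to reduce them. The required numbers of frames and points grow with $1/\nu$, so the theorem does not cover every generic scene as the exponential method of [7] does.

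It remains open whether missing data can be handled, whether nearly minimal numbers of views suffice, and whether the regularized pOSE objective of [9] has a similar guarantee from a random starting point.
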